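\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\nxt}{next}

\begin{document}

\title{A zero--one law for imperfect best-response mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a best-response mechanism (Nisan, Schapira, Valiant, Zohar, 2011) players keep best responding to each other in an order that they do not control. Ferraioli and Penna asked whether convergence and incentive compatibility survive when each update can be wrong with probability up to $p$. For NBR-solvable games they gave sufficient conditions in which $p$ depends on the schedule.

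We characterize the finite games in which these properties survive small noise under all fair non-adaptive schedules at once, when mistakes may depend on time and history. Every game with $n$ players and $N$ profiles has a set $\Omega$ of profiles, computable in time polynomial in $N$, with two properties. Under every such schedule, the long-run probability of being outside $\Omega$ is at most $2^{O(n)}n!\,Np$. For every $p>0$, each profile of $\Omega$ can be made to recur with probability arbitrarily close to one. Some games require a factor $n!\,N/2^{O(n)}$ in the first bound. When $\Omega$ is a single profile, the same construction gives the largest gain of a deviating player, up to an additive $O(p)$.
\end{abstract}

\section{Introduction}
A self-stabilizing protocol recovers from any corrupted state once faults stop. When its participants are selfish, they must also be willing to run it. Nisan et al.~\cite{NSVZ11} obtained both properties for protocols in which every participant best responds to the current choices of the others. Their framework covers interdomain routing, congestion control and several market mechanisms, and it offers two guarantees:
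\begin{itemize}
\item \emph{Convergence.} If iterated removal of never best-response (NBR) strategies leaves one profile, then play reaches this profile under every fair schedule.
\item \emph{Incentive compatibility.} If the game also has a \emph{clear outcome}, then nobody gains in the long run by deviating.
\end{itemize}
The strength of these guarantees is that they assume nothing about the relative speeds of the players.

In a real system faults do not stop. Ferraioli and Penna~\cite{FP15} therefore let each update be a mistake with probability at most $p$. They proved convergence in NBR-solvable games when $p=O(1/(\eta R\,\ell\log\ell))$. Here $\ell$ is the number of elimination steps, $\eta$ bounds the number of simultaneous updates, and $R$ is the time that the schedule needs to select every player. Their bound vanishes as $R$ grows, and in one of their games a bad schedule defeats an exponentially small $p$. Beyond NBR-solvable games, they showed that the outcome depends on both the schedule and the response rule. This leaves the following question:
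\begin{quote}
\emph{Exactly which games keep their guarantees under small noise, with no assumption on the speeds of the players, and how small must the noise be?}
\end{quote}

\paragraph{Our contribution.}
We answer this question for all finite games. As in~\cite{FP15}, the schedule is non-adaptive, and mistakes may depend on time and history in any way, subject to the bound $p$. We measure convergence by the probability of being at the equilibrium at late times. Let $n$ be the number of players, let $N$ be the number of profiles, and put $K=\eta\,3^n\,n!\,N$.
\begin{itemize}
\item \emph{Convergence.} We add edges called \emph{jumps} to the best-response graph. A jump lets a group of players move to any state that the group can sustain while the others are inactive. The resulting graph defines a set $\Omega$ of profiles. After $N+1$ rounds of any schedule, play is in $\Omega$ with probability at least $1-Kp$. For every $p>0$, a suitable schedule and suitable mistakes lead to any given profile of $\Omega$ with probability arbitrarily close to one (Theorem~\ref{th:main}).

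Hence the worst-case error is either at most $Kp$ for all $p$, or equal to one for all $p>0$. Which case occurs can be decided in time polynomial in $N$ (Corollary~\ref{cor:zero-one}). This holds for every finite-state protocol in which a selected player reads the current state. The first case includes all NBR-solvable games, and also games in which no strategy can be eliminated. The second includes a routing instance that always converges in the absence of mistakes.

\item \emph{The size of the noise.} The factorial cannot be removed. Some games of the first kind require a constant $n!\,N/2^{O(n)}$ in place of $K$ (Theorem~\ref{th:factorial}).

\item \emph{Incentive compatibility.} Suppose that $\Omega$ is a single profile. For each player $i$ we compute a number $g_i$ such that, for every $p>0$, her largest long-run gain from deviating lies between $g_i$ and $g_i+2Kp$ (Theorem~\ref{th:ic}; utilities are in $[0,1]$). This is a necessary and sufficient condition for the gains to vanish with the noise.

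\item \emph{Other learning rules.} With unique best responses and one update at a time, no profile of $\Omega$ can be excluded by rules that eventually best respond to motionless opponents, however much memory they use (Theorem~\ref{th:learning}).
\end{itemize}
The main difficulty is that a round may be arbitrarily long, so it may contain arbitrarily many mistakes. We show that nearly all of them can be accounted for by jumps. The others are charged to the strongly connected components of the graph, each of which can be left only once.

\paragraph{Related work.}
The closest work is~\cite{FP15}, from which we take the model. Its recursively defined schedule is also the starting point of our lower bound. Asynchronous best response without mistakes is studied in~\cite{NSZ08,EFSW13,JLSW17}. Suchara et al.~\cite{SFR11} characterize the safety of routing under spurious announcements, which is a non-probabilistic fault model. DeVille and Mitra~\cite{DM09} analyze two specific self-stabilizing algorithms under incessant faults.

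The theory of stochastic stability~\cite{KMR93,Young93} first fixes the schedule and then lets the noise vanish. Al\'os-Ferrer and Netzer~\cite{AN15} give a sufficient condition for the limit to be independent of the revision process. Istrate et al.~\cite{IMR08} study adversarial schedules in coordination games. In our problem the schedule is chosen after $p$. Bergin and Lipman~\cite{BL96} showed that state-dependent mistakes can select any recurrent class of a fixed chain. Our negative result applies a similar idea to nested groups of players.

Jumps are related to the iteration operation used by Simon~\cite{Simon94} for distance automata and by Fijalkow et al.~\cite{FGO12} for probabilistic automata. There too, the effect of repeating a word many times is added as a new transition. We use no result of that theory: our induction is on sets of players, and works with profiles instead of a monoid of matrices.

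\section{Definitions}
Let $G$ be a game with players $[n]=\{1,\dots,n\}$. Each strategy set $S_i$ is finite and has at least two elements, and each utility $u_i$ takes values in $[0,1]$. Put $S=\prod_i S_i$ and $N=|S|$. For $T\subseteq[n]$, put $N_T=\prod_{i\in T}|S_i|$. A \emph{$T$-face} is the set of profiles obtained by fixing the strategies of all players outside $T$.

\begin{definition}[protocol]
A protocol $B$ assigns to every player $i$ and profile $s$ a nonempty set $B_i(s)\subseteq S_i$ of \emph{allowed} strategies. In the \emph{best-response protocol} of $G$, the set $B_i(s)$ consists of the best responses to $s_{-i}$.
\end{definition}

In a general protocol, $B_i(s)$ may also depend on $s_i$. We often specify a game by maps $f_i$ that depend only on $s_{-i}$. This means that $u_i(s)=1$ if $s_i=f_i(s)$, and $u_i(s)=0$ otherwise.

\paragraph{Schedules and mistakes.}
Fix a family $\A$ of nonempty sets of players whose union is $[n]$, and let $\eta$ be the largest size of a set in $\A$. These are the sets that may be selected together. For instance, $\A$ may consist of the singletons, or of all nonempty sets.

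A \emph{schedule} is a sequence $A_1,A_2,\dots$ in $\A$, fixed before play begins. For an interval $I=(a,b]$ of time steps, let $P(I)=\bigcup_{t\in I}A_t$. The interval is a \emph{round} if $P(I)=[n]$. A schedule is \emph{fair} if it selects every player infinitely often, and \emph{$R$-fair} if every interval of $R$ steps is a round. Our upper bounds extend to random non-adaptive schedules by conditioning on the schedule.

\begin{definition}[$p$-imperfect run]
A $p$-imperfect run is a sequence of random profiles $X_0,X_1,\dots$, adapted to a filtration $(\F_t)$, such that $X_t$ agrees with $X_{t-1}$ outside $A_t$ and
\[
\Pr\big(X_{t,i}\notin B_i(X_{t-1})\mid\F_{t-1}\big)\le p\qquad\text{for every }i\in A_t .
\]
The run is \emph{perfect} if $p=0$.
\end{definition}

Our negative result needs only a simple kind of run.

\begin{definition}[script]
A script is a sequence of pairs $(A_t,z_t)$, where $A_t\in\A$ and $z_t$ lists a strategy $z_{t,i}$ for each $i\in A_t$. It is \emph{executed with noise $p$} as follows. At time $t$, each $i\in A_t$ tosses an independent coin that shows heads with probability $p$. She plays $z_{t,i}$ if this strategy is allowed or the coin shows heads. Otherwise she plays the first allowed strategy in some fixed order.
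\end{definition}

\paragraph{Convergence and incentive compatibility.}
For a target set $L\subseteq S$, let
\[
\err_L(p)=\sup\ \limsup_{t\to\infty}\Pr(X_t\notin L),
\]
where the supremum is over all fair schedules and all $p$-imperfect runs. Thus we ask more than a single visit to the target. The probability of being there at late times is what determines long-run utilities.

\begin{definition}[convergent, robust and fragile games]
Consider the best-response protocol of $G$. The game is \emph{convergent} to $s^*$ if every perfect run with a fair schedule is eventually constant at $s^*$. It is \emph{robust}, with equilibrium $s^*$, if $\err_{\{s^*\}}(p)\to0$ as $p\to0$. It is \emph{fragile} if it is convergent but not robust.
\end{definition}

A \emph{response rule} of player $i$ maps finite histories to distributions on $S_i$. It is $p$-imperfect if, after every history, it chooses a best response with probability at least $1-p$. Following~\cite{NSVZ11,FP15}, the \emph{total utility} of $i$ is $\limsup_t E[u_i(X_t)]$. Let $\gain_i(p)$ be the supremum of the increase in her total utility when she alone switches to an arbitrary rule. The supremum is also taken over all fair schedules, initial profiles and $p$-imperfect rules of the players.

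\paragraph{NBR-solvable games.}
We recall the classes of~\cite{NSVZ11}. A strategy is NBR if it is not a best response to any profile of the other players. An \emph{elimination sequence} is a chain of subgames $G=G_0\supset\dots\supset G_\ell$, in which $G_{k+1}$ is obtained by removing strategies of one player that are NBR in $G_k$. The game is \emph{NBR-solvable} if some such sequence ends in a single profile $s^*$. It has a \emph{clear outcome} if, for every $i$, there is such a sequence in which $s^*$ maximizes $u_i$ over the last subgame where $i$ still has all her strategies.

\section{Convergence properties}
We begin with an example. In all examples, $\A$ contains the singletons.

\begin{example}\label{ex:three}
Three players have strategies $\{0,1\}$ and best responses
\[
f_1=s_2(1-s_3),\qquad f_2=s_1(1-s_3),\qquad f_3=\max(s_1,s_2).
\]
This game is convergent to $(0,0,0)$. Indeed, once $s_1=s_2=0$ this remains true, and player~3 moves to $0$. If this never happened, player~3 would play $1$ from her first update on, and then both other players would move to $0$.

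Now let each update be wrong with probability exactly $p\in(0,1)$, and select players 1 and 2 alternately for a long time. If $s_3=0$, they copy each other, and by symmetry the probability of $(0,0,0)$ tends to a limit of at most $1/2$. This holds however small $p$ is. The reason is that the two players can sustain $(1,1,0)$ on their own.
\end{example}

\paragraph{The jump graph.}
A group may need the help of its own subgroups to sustain a state, so the general definition is recursive. We build a directed multigraph on $S$, with loops, whose edges are labelled by sets of players. The \emph{support} of a walk is the union of its labels.

\begin{definition}[steps, jumps and the set $\Omega$]
For $A\in\A$, there is a \emph{step} from $s$ to $s'$ with label $A$ if the two profiles agree outside $A$ and $s'_i\in B_i(s)$ for all $i\in A$. For nonempty $T\subseteq[n]$, we define by induction on $|T|$:
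\begin{itemize}
\item a profile is \emph{$T$-persistent} if it lies on a closed walk with support $T$ that consists of steps and of jumps whose labels are proper subsets of $T$;
\item there is a \emph{jump} with label $T$ from every profile to every $T$-persistent profile in its $T$-face.
\end{itemize}
The \emph{jump graph} has all steps and all jumps as edges. The set $\Omega=\Omega(B)$ consists of the profiles reachable in this graph from an $[n]$-persistent profile.
\end{definition}

The set $\Omega$ is nonempty, because a perfect run of $N$ rounds contains a closed walk of steps with support $[n]$. Our main result is the following theorem.

\begin{theorem}\label{th:main}
Let $B$ be any protocol, and let $K=\eta\,3^n\,n!\,N$.
\begin{enumerate}
\item[(a)] For every $s\in\Omega$ and all $p,\delta\in(0,1)$, there is a finite script that selects every player and whose execution with noise $p$, from any profile, ends in $s$ with probability at least $1-\delta$. For fixed $B$, its length is bounded by a polynomial in $1/p$ and $\log(1/\delta)$.
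\item[(b)] For every schedule, every $p$-imperfect run and every $t$ such that $(0,t]$ contains $N+1$ disjoint rounds,
\[
\Pr(X_t\notin\Omega)\le Kp .
\]
\end{enumerate}
\end{theorem}

\begin{cor}[zero--one law]\label{cor:zero-one}
If $\Omega\subseteq L$, then $\err_L(p)\le Kp$ for all $p$. Otherwise $\err_L(p)=1$ for all $p>0$. In particular, a game is robust if and only if $\Omega$ is a single profile. Given $\A$ and the table of $B$, the set $\Omega$ can be computed in time polynomial in $N$.
\end{cor}
\begin{proof}
The first claim follows from (b). For the second, repeat forever the script given by (a) for some $s\in\Omega\setminus L$, and let $\delta\to0$.

To compute $\Omega$, process the fewer than $2^n\le N$ sets $T$ by increasing size. For each $T$, take the graph of steps with labels contained in $T$ and jumps with labels properly contained in $T$. The $T$-persistent profiles are the vertices of those strongly connected components whose internal labels have union $T$. Each graph has $O(N^3)$ edges. A final graph search gives $\Omega$.
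\end{proof}

\subsection{A negative result}
Fix $p\in(0,1)$. A finite script \emph{realizes} a walk from $s$ to $s'$ \emph{with error $\delta$} if
\begin{enumerate}
\item[(i)] the set of players that it selects is the support of the walk;
\item[(ii)] the last strategy that it lists for each such player $i$ is $s'_i$;
\item[(iii)] its execution from $s$ ends in $s'$ with probability at least $1-\delta$.
\end{enumerate}
If two scripts realize consecutive walks, then their concatenation realizes the concatenated walk, and the errors add up. Condition (ii) is preserved because a walk does not change the strategies of players outside its support.

\begin{lemma}\label{le:realize}
Every edge of the jump graph can be realized with any error $\delta\in(0,1)$. For a jump with label $T$, the script satisfies (iii) from every profile of the $T$-face. For fixed $B$, the length of the script is bounded by a polynomial in $1/p$ and $\log(1/\delta)$.
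\end{lemma}
\begin{proof}
A step is realized with no error by a script of length one. For jumps we use induction on $|T|$. Let $s'$ be $T$-persistent, and put $\alpha=p^{|T|}$. By induction and concatenation, some script $w$ realizes the defining closed walk at $s'$ with error $\alpha\delta/2$.

Execute $w$ from any profile in the $T$-face of $s'$. By (i), the run stays in this face. With probability $\alpha$, every player of $T$ gets heads at her last selection, and then the run ends in $s'$ by (ii). Let $e_j$ be the probability of not being at $s'$ after $j$ consecutive executions of $w$. Then $e_{j+1}\le(1-\alpha)e_j+\alpha\delta/2$, and hence
\[
e_j\le(1-\alpha)^j+\delta/2 .
\]
So $\lceil\alpha^{-1}\ln(2/\delta)\rceil$ copies of $w$ realize the jump. The recursion has depth at most $n$, and the closed walks can be chosen independently of $p$ and $\delta$. This gives the bound on the length.
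\end{proof}

\begin{proof}[Proof (of Theorem~\ref{th:main}(a))]
Take a walk to $s$ from an $[n]$-persistent profile $s'$. Realize a jump to $s'$ with label $[n]$, and then this walk, each with error $\delta/2$. The first script selects every player and works from every profile.
\end{proof}

\begin{remark}[time averages]
Let $G$ be a non-robust game with $n\ge2$, and let $\A$ contain the singletons. Then any profile $s^*$ can be avoided at nearly all time steps. Take $s\in\Omega$ and $j$ with $s_j\ne s^*_j$, and let a player $i\ne j$ best respond. The result is a profile $s'\in\Omega\setminus\{s^*\}$, which is preserved if we append many pairs $(\{i\},s'_i)$ to its script.
\end{remark}

\subsection{A positive result (convergence time)}
We now show that jumps are, up to probability $O(p)$, the only effect of mistakes. The proof uses two lemmas.

For a $U$-face $F$, let $J_F$ be the graph on $F$ formed by all steps and jumps with labels contained in $U$. A \emph{component} is a strongly connected component of $J_F$. Its \emph{type} is the union of the labels of the edges with both ends in it.

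\begin{lemma}\label{le:count}
A component of type $T\neq\emptyset$ contains a $T$-persistent profile. For every $T\subseteq U$, at most $N_{U\setminus T}$ components have type $T$.
\end{lemma}
\begin{proof}
If a component of type $T\ne\emptyset$ contains a jump with label $T$, then the head of this jump is $T$-persistent. Otherwise, a closed walk through all its edges shows that all its profiles are $T$-persistent.

A component of type $T$ lies in one $T$-face, and $F$ contains $N_{U\setminus T}$ such faces. Each of them contains at most one component of type $T$. For $T=\emptyset$ this holds because the face is a single profile. For $T\ne\emptyset$ it holds because any two $T$-persistent profiles of the face are joined by jumps in both directions.
\end{proof}

An interval $I=(a,b]$ is \emph{explained} if the jump graph has a walk from $X_a$ to $X_b$ whose support is exactly $P(I)$. An empty interval is explained. So is a single time step without mistakes, and so is a union of consecutive explained intervals.

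The next notions depend only on the schedule. A \emph{piece of type $T$} is a nonempty interval in which every time step, except possibly the last, selects only players of $T$. For nonempty $U$, an interval is \emph{$U$-short} if it can be split into at most $N_U$ consecutive pieces, each assigned a type $T\subsetneq U$, so that each type $T$ is used at most $N_{U\setminus T}$ times. The empty interval is $U$-short, and every suffix of a $U$-short interval is $U$-short.

\begin{lemma}\label{le:explained}
Let $H_U=\eta\,3^{|U|}\,|U|!\,N_U$. For every $p$-imperfect run and every interval $I=(a,b]$ with $P(I)\subseteq U$, the following hold with probability at least $1-(H_U-\eta)p$, conditionally on $\F_a$:
\begin{enumerate}
\item[(i)] $I$ is explained;
\item[(ii)] if $U\neq\emptyset$ and $I$ is not $U$-short, then $X_b$ is reachable from a $U$-persistent profile.
\end{enumerate}
\end{lemma}
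\begin{proof}
We use induction on $|U|$. If $U=\emptyset$, then $I$ is empty and $H_U=\eta$. So let $k=|U|\ge1$, and put
\[
\kappa=\sum_{T\subsetneq U}N_{U\setminus T}H_T
=\eta N_U\sum_{j<k}\binom kj\,j!\,3^j
=H_U\sum_{d=1}^{k}\frac{3^{-d}}{d!}\le(e^{1/3}-1)H_U\le0.4\,H_U .
\]
The term $T=\emptyset$ gives $\kappa\ge\eta$. Since $H_U\ge6\eta$, we have $2\kappa\le H_U-\eta$. It therefore suffices to bound the probability of failure by $2\kappa p$.

\emph{Short intervals.} Consider a piece of type $T\subsetneq U$. Apply the induction hypothesis to all of it but the last time step, and a union bound to the mistakes in the last time step. Given the past at the start of the piece,
\begin{equation}\label{eq:piece}
\Pr(\text{the piece is not explained})\le(H_T-\eta)p+\eta p=H_Tp .
\end{equation}
Hence a $U$-short interval is unexplained with conditional probability at most $\kappa p$.

\emph{Splitting a long interval.} Suppose that $I$ is not $U$-short. Then $P(I)=U$, as otherwise $I$ would be a single piece. Let $c\in[a,b)$ be the largest time such that $(c,b]$ is not $U$-short. This time depends only on the schedule, and $(t,b]$ is $U$-short for every $t>c$. We condition on $\F_c$. Let $F$ be the $U$-face of $X_a$, which contains $X_t$ for all $t\in I$.

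We cut pieces from $(c,b]$ while following the run. Put $\tau_0=c$. Given $\tau_j$, let $C_j$ be the component of $X_{\tau_j}$ in $J_F$, and let $T_j$ be its type. We stop if the previous piece is not explained, if $\tau_j=b$, or if $T_j=U$. Otherwise we \emph{open} the piece $(\tau_j,\tau_{j+1}]$ of type $T_j$, where
\[
\tau_{j+1}=\min\big(\{t>\tau_j: A_t\not\subseteq T_j\}\cup\{b\}\big).
\]
Let $\tau$ be the time at which we stop.

Suppose that this piece is explained and $\tau_{j+1}<b$. Then $J_F$ has a walk from $X_{\tau_j}$ to $X_{\tau_{j+1}}$ whose support is not contained in $T_j$. A walk with both ends in $C_j$ stays in $C_j$, and so has support contained in $T_j$. Thus $C_{j+1}$ is reachable from $C_j$ and different from it. It follows that the pieces are opened in pairwise distinct components. So at most $N_U$ pieces are opened, and by Lemma~\ref{le:count} at most $N_{U\setminus T}$ of them have type $T$.

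\emph{The probability of failure.} The event that piece $j$ is opened at time $t$ with type $T$ belongs to $\F_t$, and on this event the piece is a fixed interval. So \eqref{eq:piece} applies, and
\[
\Pr(\text{some opened piece is not explained})
\le p\cdot E\Big[\sum_{j\text{ opened}}H_{T_j}\Big]\le\kappa p .
\]
If $T_0\ne U$, then $\tau>c$, and so $(\tau,b]$ is $U$-short. Since $\tau$ is a stopping time, this interval is unexplained with probability at most $\kappa p$. If $T_0=U$, then no piece is opened, and $(\tau,b]=(c,b]$ is one time step followed by a $U$-short interval. It is unexplained with probability at most $(\eta+\kappa)p$. In both cases, with probability at least $1-2\kappa p$, all opened pieces and the interval $(\tau,b]$ are explained.

\emph{The walk.} Assume that this event occurs. If $\tau=b$, the opened pieces would show that $(c,b]$ is $U$-short. Hence we stopped because the component of $X_\tau$ has type $U$. By Lemma~\ref{le:count}, it contains a $U$-persistent profile $s$. Jump from $X_a$ to $s$ with label $U$, go to $X_\tau$ inside the component, and follow the walk that explains $(\tau,b]$. The whole walk has support $U=P(I)$, which proves both (i) and (ii).
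\end{proof}

Note that the proof asks nothing of the run during $(a,c]$. One jump accounts for all the mistakes made there.

\begin{proof}[Proof (of Theorem~\ref{th:main}(b))]
Suppose that $(0,t]$ is split into pieces with types different from $[n]$. A piece without its last time step contains no round, so every round contains the last time step of some piece. Hence there are at least $N+1$ pieces, and $(0,t]$ is not $[n]$-short. Now apply Lemma~\ref{le:explained}(ii) with $U=[n]$, noting that $H_{[n]}=K$.
\end{proof}

\subsection{Robust and fragile games}
We apply the criterion to some classes of games. The hypothesis of the next lemma is the nested box condition of Bertsekas~\cite{Ber83}.

\begin{lemma}\label{le:boxes}
Let $S=Q^0\supseteq\dots\supseteq Q^\ell$ be product sets. Suppose that $B_i(s)\subseteq Q^{k+1}_i$ for all $i$, all $k<\ell$ and all $s\in Q^k$. Then $\Omega\subseteq Q^\ell$.
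\end{lemma}
\begin{proof}
We may assume $\ell\ge1$. We prove the following for $k<\ell$, by induction on $k$ and then on $|T|$:
\begin{quote}
If $s$ is $T$-persistent and $s_j\in Q^k_j$ for all $j\notin T$, then $s_i\in Q^{k+1}_i$ for all $i\in T$.
\end{quote}
All profiles on the defining closed walk at $s$ are $T$-persistent and agree outside $T$. Hence they lie in $Q^k$: this is trivial for $k=0$, and otherwise it follows from the claim for $k-1$. For $i\in T$, the strategy $s_i$ is written by the last edge of the walk whose label contains $i$. If this edge is a step, then $s_i\in Q^{k+1}_i$ by hypothesis. If it is a jump, the same follows from the claim for its smaller label.

The claim for $k=\ell-1$ shows that all $[n]$-persistent profiles lie in $Q^\ell$ and that no jump leaves $Q^\ell$. No step leaves it either.
\end{proof}

\begin{obs}\label{obs:convergent}
If $G$ is convergent to $s^*$, then every closed walk of steps with support $[n]$ is constant at $s^*$, and no step leaves $s^*$.
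\end{obs}
\begin{proof}
Repeating such a walk forever gives a perfect run with a fair schedule. A step leaving $s^*$ could be extended to such a walk, by completing a round and continuing fairly until $s^*$ is reached.
\end{proof}

\begin{cor}\label{cor:classes}
A game is robust in each of the following cases:
\begin{enumerate}
\item[(i)] it is NBR-solvable;
\item[(ii)] $\A$ contains the singletons, and for every nonempty $T$, the game played by $T$ in each $T$-face is convergent (using the sets of $\A$ contained in $T$).
\end{enumerate}
\end{cor}
\begin{proof}
(i) A best response to a profile of $G_k$ is not NBR in any of $G_0,\dots,G_k$, so it belongs to $G_{k+1}$. Thus Lemma~\ref{le:boxes} applies to the elimination sequence.

(ii) We show by induction on $|T|$ that a $T$-persistent profile is the limit of the perfect runs in its $T$-face. Given this for $T$, every jump with label $T$ can be replaced by a walk of steps with support $T$, by selecting the players of $T$ in round-robin order. So, by the induction hypothesis, a $T$-persistent profile lies on a closed walk of steps with support $T$. Observation~\ref{obs:convergent}, applied to the face, completes the induction. It follows that $\Omega$ is the set reachable from $s^*$ by steps, which is $\{s^*\}$.
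\end{proof}

With one update at a time, case (ii) covers the potential games with unique best responses in which every face has a unique equilibrium. On the other hand, the game of Example~\ref{ex:three} is fragile: $(1,1,0)$ is $\{1,2\}$-persistent, so there is a jump to it from the equilibrium.

\begin{example}[routing]
Consider the following instance of the stable paths problem~\cite{GSW02} with destination $d$. The strategies of each node are its routes, listed from best to worst:
\[
1:\ 12d,\,1d;\qquad 2:\ 24d,\,21d,\,2d;\qquad 3:\ 32d,\,312d,\,3d;\qquad 4:\ 43d,\,4d .
\]
A selected node takes its best route that is direct or extends the current route of the next hop.

The set $Q=\{s:s_1=1d,\ s_2\ne2d\}$ is closed under steps, and inside it nodes $3,4,2$ settle in turn at $s^*=(1d,21d,3d,43d)$. If a perfect run with a fair schedule never entered $Q$, node~3 would eventually avoid $3d$ forever. Nodes $4,2,1$ would then settle on $4d$, $24d$ and $1d$, and the run would enter $Q$. So the instance is convergent. However, $(12d,2d,3d,43d)$ is $\{1,2\}$-persistent and lies in the $\{1,2\}$-face of $s^*$. Hence $\err_{\{s^*\}}(p)=1$ for every $p>0$.
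\end{example}

We can now say when the noise has to shrink with the fairness parameter $R$. Fix $\delta\in(0,1)$ and a game convergent to $s^*$. Let $p^*(R)$ be the supremum of the $p$ such that $\limsup_t\Pr(X_t\ne s^*)\le\delta$ for all $R$-fair schedules and all $p$-imperfect runs.

\begin{cor}
If the game is robust, then $p^*(R)\ge\delta/K$ for every $R$. If it is fragile, then there is $\gamma>0$ such that $\delta/(\eta NR)\le p^*(R)\le R^{-\gamma}$ for all large $R$.
\end{cor}
\begin{proof}
The first claim follows from Corollary~\ref{cor:zero-one}. For the second, the last $NR$ time steps contain no mistake with probability at least $1-\eta NRp$. In that case two of the $N+1$ profiles $X_{t-jR}$, $0\le j\le N$, coincide, and $X_t=s^*$ by Observation~\ref{obs:convergent}. This gives the lower bound.

For the upper bound, repeat the script of Theorem~\ref{th:main}(a) for some $s\in\Omega\setminus\{s^*\}$, with error $(1-\delta)/2$. Its length is at most $Cp^{-d}$ for some constants $C,d>0$. The schedule is therefore $R$-fair when $p=(C/R)^{1/d}$, and any $\gamma\in(0,1/d)$ works.
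\end{proof}

\subsection{The factorial is necessary}
The following theorem shows that robust games can amplify noise almost as much as Theorem~\ref{th:main} allows.

\begin{theorem}\label{th:factorial}
Let $n\ge3$ and $q\ge1$ be integers, and let $\A$ contain the singletons. There is a robust game with $n$ players, $N=n(2q+4)^{n-1}$ profiles, unique best responses and no NBR strategy, whose equilibrium $s^*$ satisfies
\[
\err_{\{s^*\}}(p)\ \ge\ 1-(1-p)^{(n-1)!\,q^{\,n-2}}\qquad\text{for all }p\in[0,1].
\]
For $q\le2^n$, the exponent is $n!\,N/2^{O(n)}$.
\end{theorem}

The idea is that a mistake starts a countdown, which players pass to each other. The countdown restarts whenever a player takes part in it for the first time. One more player records how many have taken part, and this prevents restarts from going on forever.

\paragraph{The game.}
Put $k=n-1$. Players $1,\dots,k$ are the \emph{relays}, and player $n$ is the \emph{counter}. Relay $j$ has strategies $\{\bot,0\}\cup V_j$, where
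\[
V_j=\{j,\ j+k,\ \dots,\ j+(2q+1)k\}.
\]
A relay is \emph{idle} if she plays $\bot$, \emph{awake} otherwise, and \emph{live} if she plays a positive number. A profile is \emph{alive} if some relay is live. Let $m(s)$ be the number of awake relays. The strategy of the counter is written $c(s)\in\{0,\dots,k\}$. For $v\ge1$, let $\nxt_j(v)$ be the largest element of $V_j\cup\{0\}$ that is smaller than $v$.

The best response $f_n(s)$ of the counter is $m(s)$ if $s$ is alive, and $0$ otherwise. The best response $f_j(s)$ of relay $j$ is given by the first of these rules that applies:
\begin{enumerate}
\item If no other relay is live, she plays $\bot$ when $c(s)=0$, and $0$ when $c(s)>0$.
\item If $c(s)>0$ and at least $c(s)$ other relays are awake, she plays $\max V_j$. We call this a \emph{restart}.
\item She plays $\nxt_j(v)$, where $v$ is the largest number played by another relay.
\end{enumerate}
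No strategy is NBR. This is clear for the counter and for $\bot$, $0$ and $\max V_j$. Any other $v\in V_j$ is the best response when $c(s)=0$ and the only other live relay plays $v+1$.

Let $s^*$ be the profile in which all relays are idle and the counter plays $0$. Let $D$ be the set of profiles that are not alive and have $c(s)=0$. Call $s$ \emph{lagging} if $0<c(s)<m(s)$. An awake relay can restart only at a lagging profile.

\begin{lemma}\label{le:structure}
Every $T$-persistent profile $s$ satisfies the following.
\begin{enumerate}
\item[(P1)] The relays of $T$ are awake if $c(s)>0$, and they are idle if $s\in D$.
\item[(P2)] If $n\in T$, then $c(s)=f_n(s)$. In particular, $s$ is then not lagging.
\item[(P3)] If $s$ is not lagging, each live relay of $T$ plays a smaller number than some relay outside $T$.
\end{enumerate}
Consequently $\Omega=\{s^*\}$.
\end{lemma}
\begin{proof}
First consider an edge from $x$ to $y$ with label $A$. Suppose that it is a step, or a jump whose head satisfies (P1)--(P3) for $A$. Then three facts hold.
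\begin{enumerate}
\item[(E1)] \emph{If $x$ is not alive and $y$ is not lagging, then $y$ is not alive.} This follows from rule~1 for a step, and from (P3) for a jump.
\item[(E2)] \emph{If $x\in D$, then $y\in D$.} For a step, or if $n\notin A$, we have $c(y)=0$ and (E1) applies. For a jump with $n\in A$, (P2) and (E1) show that $y$ is not alive, and then $c(y)=f_n(y)=0$.
\item[(E3)] \emph{If $n\in A$ and $c(y)=0$, then $y\in D$.} Here $c(y)$ equals $f_n(x)$ or $f_n(y)$, so $x$ or $y$ is not alive. By (E1), $y$ is not alive in either case.
\end{enumerate}

We now use induction on $|T|$. Let $W$ be the defining closed walk at $s$, so that (E1)--(E3) hold for its edges. At every profile of $W$, the strategy of a player of $T$ was written by an edge of $W$ whose label contains her.

Suppose that $W$ meets $D$. Then $W$ lies in $D$ by (E2). Every edge makes the relays in its label idle, by rule~1 or by (P1). This gives (P1) for $s$, and (P2) and (P3) are immediate. From now on, $W$ avoids $D$.

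If $c$ vanishes somewhere on $W$, then $n\notin T$ by (E3). So $c=0$ throughout $W$, and (P1) and (P2) are vacuous.

Otherwise $c>0$ throughout $W$. Every edge then makes the relays in its label awake. So the relays of $T$ are awake throughout $W$, which gives (P1), and $m$ is constant on $W$. If $n\in T$, every edge whose label contains $n$ writes a positive value of $f_n$, evaluated at a profile of $W$. Hence some profile of $W$ is alive, and $c=m$ throughout. By (E1), all profiles of $W$ are then alive, and (P2) follows.

It remains to prove (P3). In both of the last two cases, if $s$ is not lagging, then no profile of $W$ is lagging and no step of $W$ contains a restart. We may assume that $s$ is alive. Let $v$ be the largest number played by a relay on $W$. An edge of $W$ can only write numbers smaller than $v$ for the relays in its label, by rules 1 and 3 for steps and by (P3) for jumps. So the relays of $T$ never play $v$. It is played by a relay outside $T$, whose strategy is constant on $W$. This completes the induction.

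For $T=[n]$, (P2) and (P3) give $s\in D$, and then $s=s^*$ by (P1). No step leaves $s^*$, and by (E2) and (P1) no jump does.
\end{proof}

\paragraph{The $p$-imperfect response rule.}
When the profile is $s^*$, a selected relay $j$ plays $\max V_j$ with probability $p$. All other updates are best responses.

\paragraph{The schedule.}
To \emph{call} a relay means to select her alone and then to select the counter alone. For each set $U$ of at least two relays we define a sequence $\sigma(U)$ of calls. Put $\sigma(\{a,b\})=(ab)^q$. For $|U|\ge3$, list $U$ in decreasing order over and over, and write this list as $a_1,b_1,a_2,b_2,\dots$. Then $\sigma(U)$ is the concatenation of the blocks
\[
a_r\ \ \sigma(U\setminus\{a_r\})\ \ a_r,\qquad r=1,\dots,q|U| .
\]
By induction, $\sigma(U)$ calls exactly the relays of $U$, and it has at least $|U|!\,q^{|U|-1}$ calls.

\begin{lemma}\label{le:survive}
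If a mistake is made at $s^*$ in some call of $\sigma(U)$, then the profile is alive from that moment until the end of $\sigma(U)$.
\end{lemma}
\begin{proof}
No further mistake is made while the profile is alive. We use three facts.
\begin{enumerate}
\item[(F1)] If $j$ is called while another relay plays at least $v\ge1$, then $j$ plays at least $\nxt_j(v)$.
\item[(F2)] If the profile is alive after a call and the next called relay is idle, then she restarts. Indeed, the counter has just set $c=m$.
\item[(F3)] If $v\in V_j$ and $j'\ne j$, then $\nxt_{j'}(v)=v-((j-j')\bmod k)$ whenever this is positive. So applying $\nxt$ along $|U|$ consecutive places of the list lowers a number by exactly $k$, as long as it stays positive.
\end{enumerate}
The mistake produces a number larger than $(2q+1)k$. If $|U|=2$, fewer than $2q$ alternating calls follow. By (F1) and (F3), they lower this number by at most $qk$.

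Let $|U|\ge3$, so that $a_r,b_r,a_{r+1}$ are distinct for each $r$. Suppose that the mistake is made in block $r$. If it is made in the opening call, then $a_r$ plays more than $2qk$ right after that call. If it is made inside $\sigma(U\setminus\{a_r\})$, then by induction the profile is alive until the end of that sequence. Relay $a_r$ is still idle, so she restarts in the closing call by (F2). In this case, and also if the mistake is made in the closing call, block $r$ ends with $a_r$ playing $\max V_{a_r}$. If it is the last block, we are done. Otherwise $a_{r+1}$ plays more than $2qk$ after the opening call of block $r+1$, by (F1).

It remains to follow the run from an opening call after which the called relay plays more than $2qk$. Suppose that $a_r$ plays at least $v\in V_{a_r}$ after the opening call of block $r$. She keeps her number throughout $\sigma(U\setminus\{a_r\})$. Relay $b_r$ is called in this sequence, so at its end she plays at least $v'=\nxt_{b_r}(v)$. She keeps her number during the closing call and the next opening call, in which $a_{r+1}$ gets at least $\nxt_{a_{r+1}}(v')$. Thus each block passes a guaranteed number two places along the list. There are at most $2q|U|$ places in all. By (F3), the number drops by at most $2qk$, and so it stays positive.
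\end{proof}

\begin{proof}[Proof (of Theorem~\ref{th:factorial})]
The game is robust by Lemma~\ref{le:structure}. Start at $s^*$ and alternate two phases forever. The first is $\sigma(\{1,\dots,k\})$, with the response rule above. The second consists of $N+1$ rounds without mistakes, and it ends at $s^*$ by Theorem~\ref{th:main}(b) with $p=0$. By Lemma~\ref{le:survive}, the first phase ends at $s^*$ only if none of its calls produces a mistake. There are at least $k!\,q^{k-1}$ calls, which gives the bound. The last claim follows from $n!\,N\le n^2\,6^{n-1}q\cdot(n-1)!\,q^{n-2}$.
\end{proof}

\section{Incentive compatibility property}
A deviating player can be viewed as part of the protocol. Let $B^i$ be the best-response protocol of $G$, except that all strategies of player $i$ are always allowed. Put $\Omega^i=\Omega(B^i)$. Adding steps can only add jumps, so $\Omega\subseteq\Omega^i$.

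\begin{theorem}\label{th:ic}
Let $G$ be robust with equilibrium $s^*$, and let $g_i=\max_{s\in\Omega^i}u_i(s)-u_i(s^*)$. For every $p>0$,
\[
g_i\ \le\ \gain_i(p)\ \le\ g_i+2Kp .
\]
In particular, all gains vanish as $p\to0$ if and only if $s^*$ maximizes $u_i$ over $\Omega^i$ for every $i$. This can be checked in time polynomial in the size of the normal form.
\end{theorem}

We prove the two bounds in turn. By Theorem~\ref{th:main}(b), when all players use $p$-imperfect rules, the total utility of $i$ is within $Kp$ of $u_i(s^*)$.

\subsection{A negative result}
\begin{proof}[Proof (of the lower bound in Theorem~\ref{th:ic})]
Let $s$ maximize $u_i$ over $\Omega^i$. Fix $p'\in(0,p)$ and $\delta\in(0,1)$. Apply Theorem~\ref{th:main}(a) to $B^i$, $s$, $p'$ and $\delta$, and repeat the script forever. For each player other than $i$, executing the script is a $p'$-imperfect rule in $G$, and hence a $p$-imperfect one.

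If $i$ best responds against these rules, her total utility is at most $u_i(s^*)+Kp'$. If she plays her listed strategies instead, the run is the execution of the script for $B^i$. Her total utility is then at least $u_i(s)-\delta$. Thus $\gain_i(p)\ge g_i-\delta-Kp'$, and we let $\delta$ and $p'$ tend to $0$.
\end{proof}

In the negative result of~\cite{FP15} on incentives, the game depends on $p$. The next example has one fixed game that can be manipulated at every positive noise level.

\begin{example}
Add to Example~\ref{ex:three} a fourth player with strategies $\{0,1\}$, and set
\[
f_1=s_2s_4(1-s_3),\qquad f_2=s_1s_4(1-s_3),\qquad f_3=\max(s_1,s_2),\qquad u_4=\frac{1+2s_1s_2-s_4}{3}.
\]
Players $4,1,2,3$ eliminate strategy $1$ in this order, so the game is NBR-solvable with $s^*=(0,0,0,0)$.

Without mistakes, nobody can gain under any fair schedule. Players $1,2,3$ already have utility $1$ at $s^*$. Whatever player~4 does, the argument of Example~\ref{ex:three} shows that eventually $s_1=s_2=0$, so she gets at most $1/3$.

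With mistakes, we must use the jump graph of $B^4$. It has a step from $s^*$ to $(0,0,0,1)$, a jump from there to $(1,1,0,1)$, and a step to $(1,1,0,0)$. Hence $\gain_4(p)\ge g_4=2/3$ for every $p>0$.
\end{example}

\subsection{A positive result}
\begin{proof}[Proof (of the upper bound in Theorem~\ref{th:ic})]
Whatever rule $i$ uses, the run is $p$-imperfect for $B^i$. By Theorem~\ref{th:main}(b), her total utility is at most $\max_{s\in\Omega^i}u_i(s)+Kp$. Without deviating, she gets at least $u_i(s^*)-Kp$.
\end{proof}

\begin{cor}
In an NBR-solvable game with a clear outcome, $\err_{\{s^*\}}(p)\le Kp$ and $\gain_i(p)\le2Kp$ for all $i$ and all $p>0$.
\end{cor}
\begin{proof}
The game is robust by Corollary~\ref{cor:classes}. In the elimination sequence for $i$, let $G_k$ be the last subgame where $i$ has all her strategies. The profile sets of $G_0,\dots,G_k$ satisfy the hypothesis of Lemma~\ref{le:boxes} for $B^i$. So $\Omega^i$ lies in $G_k$, where $s^*$ maximizes $u_i$, and $g_i=0$.
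\end{proof}

Thus the games of~\cite{NSVZ11} keep both guarantees, up to $O(p)$, uniformly over schedules. They are not the only ones. In the game of Theorem~\ref{th:factorial} no strategy can be eliminated, and yet all $g_i$ vanish, because every player has utility $1$ at $s^*$.

\section{Other learning rules}
One might hope to repair a fragile game by letting the players filter out noise with a long memory. We show that a large class of rules cannot do so. In this section $\A$ consists of the singletons, and best responses are unique.

\begin{definition}[responsive rule]
A response rule of player $i$ is \emph{responsive} if the following holds after every finite history. If $i$ is selected $h$ times in a row and follows the rule, then the probability that her last choice is her best response tends to $1$ as $h\to\infty$.
\end{definition}

Examples are best response with inertia, fictitious play, and best response to the empirical distribution over a window of recent time steps.

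\begin{theorem}\label{th:learning}
Let $G$ have unique best responses, let $\A$ consist of the singletons, and let $\Omega$ be defined by the best-response protocol. Fix responsive rules for all players, a profile $s\in\Omega$ and $p\in(0,1)$. There are a fair schedule, and a sequence of times with a strategy for each, with the following property. If at each of these times the choice of the selected player is replaced by the given strategy, independently with probability $p$, then $\limsup_t\Pr(X_t=s)=1$.
\end{theorem}
\begin{proof}
Concatenate the scripts of Theorem~\ref{th:main}(a) for $s$ with errors $2^{-1},2^{-2},\dots$, and write the result as $(\{i_t\},z_t)_{t\ge1}$. Replace the $t$-th pair by a block of $h_t$ selections of $i_t$. Only the last choice of the block is subject to replacement by $z_t$.

Once $h_1,\dots,h_{t-1}$ are fixed, finitely many histories can precede block $t$. So we can choose $h_t$ such that, after each of them, the last choice made by the rule is the best response with probability at least $1-2^{-t}$. Given the past, the outcome of block $t$ is then within total variation distance $2^{-t}$ of the outcome of executing the $t$-th pair.

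The $j$-th script works from every profile and starts at an index $t\ge j$. At the end of its last block, the profile therefore equals $s$ with probability at least $1-2^{-j}-\sum_{t\ge j}2^{-t}$. This tends to $1$. The schedule is fair because every script selects every player.
\end{proof}

Suppose that some responsive rules have vanishing error for a target $L$, uniformly over schedules and mistakes. Then $\Omega\subseteq L$ by Theorem~\ref{th:learning}, and plain best response already has error at most $Kp$.

\section{Conclusions}
When the schedule and the form of the mistakes are both unknown, small noise acts through jumps: a fast group of players can reach any state that it can sustain. Everything else has probability $O(p)$, uniformly over non-adaptive schedules (Theorem~\ref{th:main}). This characterizes robust convergence in finite games (Corollary~\ref{cor:zero-one}) and, for robust games, incentive compatibility in the limit of small noise (Theorem~\ref{th:ic}).

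Two questions remain open. The scripts of our negative result depend on time. For one fixed law of mistakes, such as logit response, the upper bounds still apply, but we do not characterize the games that are robust to that law alone. Also, one player in Theorem~\ref{th:factorial} has $n$ strategies, and we do not know the worst amplification of noise in robust games with two strategies per player.

\begin{thebibliography}{99}
\bibitem{AN15} C.~Al\'os-Ferrer and N.~Netzer. Robust stochastic stability. \emph{Economic Theory}, 58(1), 2015.
\bibitem{BL96} J.~Bergin and B.~L. Lipman. Evolution with state-dependent mutations. \emph{Econometrica}, 64(4), 1996.
\bibitem{Ber83} D.~P. Bertsekas. Distributed asynchronous computation of fixed points. \emph{Mathematical Programming}, 27, 1983.
\bibitem{DM09} R.~E.~L. DeVille and S.~Mitra. Stability of distributed algorithms in the face of incessant faults. In \emph{Proc. SSS}, 2009.
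\bibitem{EFSW13} R.~Engelberg, A.~Fabrikant, M.~Schapira, and D.~Wajc. Best-response dynamics out of sync: complexity and characterization. In \emph{Proc. ACM EC}, pages 379--396, 2013.
\bibitem{FP15} D.~Ferraioli and P.~Penna. Imperfect best-response mechanisms. \emph{Theory of Computing Systems}, 57, 2015. arXiv:1208.0699.
\bibitem{FGO12} N.~Fijalkow, H.~Gimbert, and Y.~Oualhadj. Deciding the value 1 problem for probabilistic leaktight automata. In \emph{Proc. LICS}, 2012. arXiv:1104.3055.
\bibitem{GSW02} T.~G. Griffin, F.~B. Shepherd, and G.~Wilfong. The stable paths problem and interdomain routing. \emph{IEEE/ACM Transactions on Networking}, 10(2), 2002.
\bibitem{IMR08} G.~Istrate, M.~V. Marathe, and S.~S. Ravi. Adversarial scheduling analysis of game theoretic models of norm diffusion. arXiv:0803.2495, 2008.
\bibitem{JLSW17} A.~D. Jaggard, N.~Lutz, M.~Schapira, and R.~N. Wright. Dynamics at the boundary of game theory and distributed computing. \emph{ACM Transactions on Economics and Computation}, 2017. arXiv:1509.02955.
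\bibitem{KMR93} M.~Kandori, G.~J. Mailath, and R.~Rob. Learning, mutation, and long run equilibria in games. \emph{Econometrica}, 61(1):29--56, 1993.
\bibitem{NSVZ11} N.~Nisan, M.~Schapira, G.~Valiant, and A.~Zohar. Best-response mechanisms. In \emph{Proc. Innovations in Computer Science}, 2011.
\bibitem{NSZ08} N.~Nisan, M.~Schapira, and A.~Zohar. Asynchronous best-reply dynamics. In \emph{Proc. WINE}, 2008.
\bibitem{Simon94} I.~Simon. On semigroups of matrices over the tropical semiring. \emph{RAIRO Informatique Th\'eorique et Applications}, 28, 1994.
\bibitem{SFR11} M.~Suchara, A.~Fabrikant, and J.~Rexford. BGP safety with spurious updates. In \emph{Proc. IEEE INFOCOM}, 2011.
\bibitem{Young93} H.~P. Young. The evolution of conventions. \emph{Econometrica}, 61(1):57--84, 1993.
\end{thebibliography}

\end{document}
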